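# ε-Nets for the Translates of an Arbitrary Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$ be a closed convex set that has interior points and contains no line. Let $g_K(\varepsilon)$ denote the worst-case size of a smallest ε-net for a finite point set with respect to the translates of $K$. We show that if $d\ge4$, then for every such $K$ and every $0<\varepsilon<1/4$,

$$g_K(\varepsilon)>\frac1{16\varepsilon}\log_2\frac1{4\varepsilon}.$$

Thus the $O(1/\varepsilon)$ bound of Komlós, Pach, and Woeginger for the translates of a polygon holds for no convex body of dimension four or more. For $d=3$, when the boundary is $C^4$ with positive Gaussian curvature, we prove a dichotomy: $g_K(\varepsilon)=O(1/\varepsilon)$ if the weak Ma–Trudinger–Wang condition holds, and otherwise the lower bound above applies. The bounded sets in this class always violate the condition. On the other hand, there is a $C^\infty$ convex body in $\mathbb R^3$, with flat parts, that has nets of size $O(1/\varepsilon)$.

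## 1. Introduction

Komlós, Pach, and Woeginger [8] showed that the factor $\log(1/\varepsilon)$ in the ε-net theorem is necessary for abstract range spaces, and that it can be removed for the translates of any fixed polygon. They pointed out that no linear bounds of this type were known above dimension three. In this paper we show that above dimension three the factor is necessary for the translates of *every* convex body.

A *range space* is a pair $(X,R)$, where $R$ is a family of subsets of $X$, called *ranges*. Its *VC-dimension* is the largest size of a set all of whose subsets are cut out by ranges. If $X$ is finite, an *ε-net* is a subset of $X$ that meets every range with more than $\varepsilon|X|$ elements.

**Proposition** ([5], [8]). *For $0<\varepsilon\le1/2$, every finite range space of VC-dimension at most $v$, where $v\ge1$, has an ε-net of size $O((v/\varepsilon)\log(1/\varepsilon))$.*

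By a *region* we mean a closed convex set in $\mathbb R^d$ that has interior points and contains no line. A *convex body* is a bounded region. We write $g_K(\varepsilon)$ for the least $g\le\infty$ such that every finite $X\subset\mathbb R^d$ has an ε-net of size at most $g$ with respect to the translates of $K$. The lower bound that we prove is

$$g_K(\varepsilon)>\frac1{16\varepsilon}\log_2\frac1{4\varepsilon}\qquad(0<\varepsilon<1/4).\tag{1}$$

By the Proposition, its order of magnitude is optimal whenever the translates have finite VC-dimension, for instance when $K$ is semialgebraic. For $d\ge3$ the VC-dimension can be infinite [13].

Nets of size $O(1/\varepsilon)$ exist for pseudodisks, hence for the translates of any planar convex body, and for half-spaces in $\mathbb R^3$ [12], [15]. Laue [9] obtained them for the translates of a polytope in $\mathbb R^3$. The first superlinear geometric lower bound is due to Alon [1]. It concerns lines in the plane, for which Hoshen and Samotij [6] recently obtained the full logarithmic factor. Pach and Tardos [14] proved that this factor is necessary for orthants and for half-spaces in $\mathbb R^4$. The recent preprint [17] proves the same for balls in $\mathbb R^3$, using balls of nearly equal radii tangent to a common line.

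In Section 2 we give a criterion for the range space of Pach and Tardos to occur among the translates of a region. In Section 3 we prove our main result: (1) holds for all regions of dimension $d\ge4$. For polytopes and for smooth bodies this is a short step from [14]. The difficulty lies with the other bodies, near whose boundary one may find neither an orthant nor an open set of tangent hyperplanes.

In three-space the answer depends on the shape. Section 4 determines it for all regions with $C^4$ boundary of positive Gaussian curvature. The deciding condition is the one that Ma, Trudinger, and Wang [11] introduced, in its strict form, to prove the regularity of optimal transport maps. It fails for all bounded regions of this class. Section 5 shows that smoothness alone does not force (1). We do not have a classification of all three-dimensional regions.

## 2. A Criterion for the Logarithmic Factor

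In this section we reduce (1) to a statement about intervals and tangent lines.

For $a\in\partial K$, let $N(a)$ be the cone of outer normal vectors at $a$. The point $a$ is *regular* if $N(a)$ is a ray, and then the nonzero vectors of $N(a)$ are *regular normals*. A region is *smooth* if all its boundary points are regular. We use the following standard facts [16, Sections 18, 23, and 25].

- **(F1)** If $\langle n,v\rangle<0$ for all nonzero $n\in N(a)$, then $a+\delta v\in\operatorname{int}K$ for all small $\delta>0$. If $\langle n,v\rangle>0$ for some $n\in N(a)$, then $a+\delta v\notin K$ for all $\delta>0$.
- **(F2)** $K$ is the intersection of its supporting half-spaces at regular points. Every vector on an extreme ray of a cone $N(a)$ is a limit of regular normals.
- **(F3)** The support function $h(n)=\sup_{x\in K}\langle n,x\rangle$ of a region is finite on some nonempty open set. On any such set the supremum is attained. On a dense $G_\delta$ subset it is attained at a single point $a(n)$, which is therefore exposed, and $a(n)$ is continuous on this subset.

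We say that $K$ *realizes* a finite range space $(X,R)$, with repeated ranges allowed, if there are vectors $p_x$ ($x\in X$) and $q_r$ ($r\in R$) such that

$$p_x+q_r\in\operatorname{int}K\ \text{ if }x\in r,\qquad p_x+q_r\notin K\ \text{ if }x\notin r.$$

These conditions survive small perturbations, so the $p_x$ may be taken distinct. The translate $K-q_r$ then cuts out the range $r$.

A region $L$ is a *limit* of $K$ if the indicator functions of some invertible affine images $K_1,K_2,\dots$ of $K$ converge to that of $L$ almost everywhere. In that case *$K$ realizes whatever $L$ does*. Indeed, perturb a realization by $L$ so that the sums $p_x+q_r$ avoid the exceptional null set and all the boundaries $\partial K_i$. It is then a realization by $K_i$ for large $i$.

Let $B_k$ be the range space on $\{1,\dots,k\}\times\{0,1\}^k$ with the ranges

$$r(u,w)=\{(i,v):\ v_l=u_l\text{ for }l\le i,\ \ v_l=w_l\text{ for }l\ge i\},\qquad u,w\in\{0,1\}^k.$$

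We call $K$ *rich* if it realizes $B_k$ for every $k$. The words with a given prefix form an interval in the lexicographic order, and those with a given suffix form an interval in the colexicographic order. Membership in $r(u,w)$ is thus a conjunction of four comparisons, so the orthant $\mathbb R^4_+$ is rich.

The space $B_k$ is a binary version of the construction in [14], and the following bound is essentially due to Pach and Tardos.

**Theorem 2.1.** *Every rich region satisfies* (1).

*Proof.* Let $Z$ be a set of at most $k2^{k-2}$ points of $B_k$. Call a word $v$ *blocked at level $i$* if $Z$ contains $(i,v)$ or $(i,v')$, where $v'$ is $v$ with its $i$th bit flipped. The map $\pi_i$ that flips the $i$th bit of exactly the blocked words is a permutation.

Choose $w=v^0$ uniformly at random, and put $v^i=\pi_i(v^{i-1})$ and $u=v^k$. The range $r(u,w)$ has a point at level $i$ exactly when $u_i=w_i$, that is, when $v^{i-1}$ is not blocked at level $i$. This point is $(i,v^{i-1})$, which is not in $Z$. Each $v^{i-1}$ is uniformly distributed, so the expected size of $r(u,w)$ is at least $k-2|Z|/2^k\ge k/2$. Hence $Z$ misses a range with at least $k/2$ points.

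Choose $k\ge1$ with $2^{-k-2}\le\varepsilon<2^{-k-1}$. Then $k/2>\varepsilon k2^k$, so every ε-net has more than $k2^{k-2}\ge k/(16\varepsilon)$ points. □

The next lemma uses the passage from orthants to half-spaces in [14].

**Lemma 2.2.** *If the regular normals of a region $K\subset\mathbb R^d$ are dense in some nonempty open set, then $K$ realizes whatever $\mathbb R^d_+$ does. In particular, this holds if $K$ is smooth.*

*Proof.* Take a realization $p_x,q_r$ by $\mathbb R^d_+$ and apply $t\mapsto e^{-Mt}$ to every coordinate. For large $M$ we get positive vectors $P_x,Q_r$ with $\langle P_x,Q_r\rangle<1$ if $x\in r$, and $\langle P_x,Q_r\rangle>1$ otherwise.

Apply an invertible linear map to the $Q_r$ and its inverse transpose to the $P_x$, and then perturb the $Q_r$. In this way we can make each $Q_r$ an outer normal at a regular point $a_r$. Choose $b_r$ with $\langle b_r,Q_r\rangle=1$. By (F1), the vectors $\delta P_x$ and $a_r-\delta b_r$ form a realization by $K$ for small $\delta>0$. The last assertion follows from (F3). □

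Our main tool is the following lemma. As in [17], it works with ranges that touch a common line.

**Lemma 2.3.** *A region $K$ is rich if for every $m$ there are vectors $e,a_1,\dots,a_m$, and a point $p_I$ for each interval $I\subset\{1,\dots,m\}$, with the following properties:*

(i) *$p_I+a_j+te\notin K$ for all $I$, all $j$, and all $t\ne0$.*

(ii) *For each $I$ there are points $p$ arbitrarily close to $p_I$ such that $p+a_j\in\operatorname{int}K$ for $j\in I$ and $p+a_j\notin K$ for $j\notin I$.*

*Proof.* Let $m=2^k$ and $\lambda_1=1$. Given $\lambda_i$, choose for each $I$ a point $p_{I,i}$ as in (ii), so close to $p_I$ that

$$p_{I,i}+a_j+te\notin K\qquad\text{for all }j\text{ and all }\lambda_i/2\le|t|\le2.$$

This is possible by (i) and compactness. Then choose $0<\lambda_{i+1}\le\lambda_i/4$ so small that the conditions in (ii) hold for all the points $p=p_{I,i}+te$ with $|t|\le2\lambda_{i+1}$.

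Let $j(w)$ be the position of $w$ in the colexicographic order. Let $I(i,v)$ be the interval of positions of the words ending in $v_i\dots v_k$. We represent the point $(i,v)$ and the range $r(u,w)$ by

$$p_{I(i,v),i}+\sum_{l\le i}v_l\lambda_l\,e\qquad\text{and}\qquad a_{j(w)}-\sum_{l\le k}u_l\lambda_l\,e.$$

Their sum has the form $p_{I(i,v),i}+a_{j(w)}+te$. If $u_l\ne v_l$ for some $l\le i$, then $\lambda_i/2\le|t|\le2$, and the sum is outside $K$. Otherwise $|t|\le2\lambda_{i+1}$, and the sum is in $\operatorname{int}K$ or outside $K$ according as $j(w)\in I(i,v)$ or not. □

To verify (ii) we will often use the following observation. If $m$ points form the vertices of a convex polygon, in this order, then every interval of them can be strictly separated from the others by a line. Consequently, suppose that $\nu_1,\dots,\nu_m$ span distinct extreme rays of a pointed three-dimensional closed convex cone, in cyclic order. Then for each interval $I$ there is a vector $v_I$ with

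$$\langle\nu_j,v_I\rangle<0\ \text{ for }j\in I,\qquad\langle\nu_j,v_I\rangle>0\ \text{ for }j\notin I.\tag{2}$$

## 3. A Lower Bound for Dimensions ≥ 4

In this section we prove the main result.

**Theorem 3.1.** *Let $d\ge4$. Every closed convex set $K\subset\mathbb R^d$ that has interior points and contains no line is rich, and hence satisfies* (1).

We first treat flat faces and sharp points. What remains is a two-parameter family of ridge points, which we handle by a category argument. The first lemma is an affine renormalization in the spirit of Benzécri [2].

**Lemma 3.2.** *Let $a$ be an exposed point of a region $K\subset\mathbb R^d$, and let $s=\dim N(a)$. Then there are a pointed closed convex cone $C\subset\mathbb R^s$ with interior points and a limit $L$ of $K$ such that*

$$C\times\{0\}\subset L\subset C\times\mathbb R^{d-s}.$$

*In particular, a strictly convex region that is not smooth has a limit whose boundary contains a ray.*

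*Proof.* Put $a=0$. In suitable coordinates $(z,x)$, the tangent cone of $K$ at $0$ is $C\times\mathbb R^{d-s}$, with $C$ as stated. Let $\ell(z)$ be a linear function that is positive on $C\setminus\{0\}$. A point of $K$ with $\ell=0$ lies in every supporting hyperplane at $0$, so it equals $0$. Hence the caps $K\cap\{\ell\le\delta\}$ are compact.

Let $D_\delta$ be the projection of such a cap to $\mathbb R^{d-s}$. By John's theorem, there is an invertible linear map $M_\delta$ such that $M_\delta D_\delta$ contains a unit ball and has diameter at most $2d$. Put

$$L_\delta=\{(z/\delta,M_\delta x):(z,x)\in K\}.$$

By Blaschke's selection theorem, along some sequence $\delta\to0$ these sets converge locally to a closed convex set $L\subset C\times\mathbb R^{d-s}$. By (F1), $L\supset C\times\{0\}$.

The sets $L_\delta\cap\{\ell\le1\}$ are uniformly bounded. Therefore the projection of $L$ to $\mathbb R^{d-s}$ contains a unit ball, and $L$ has interior points. For the same reason $L\cap\{\ell=0\}$ is bounded, and since $\ell\ge0$ on $L$, there is no line in $L$. The indicator functions converge at all points outside $\partial L$, so $L$ is a limit of $K$.

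For the last assertion, note that all boundary points of a strictly convex region are exposed. If $s\ge2$, then $\partial C\times\{0\}\subset\partial L$ contains a ray. □

**Lemma 3.3.** *If the boundary of a region $K\subset\mathbb R^4$ contains a two-dimensional convex set, then $K$ is rich.*

*Proof.* Some supporting hyperplane $H$ meets $K$ in a set $G$ of dimension two or three. We may assume that $0\in G$.

(Case 1) $\dim G=2$. Let $V$ be the plane spanned by $G$. As a region in $V$, the set $G$ realizes whatever $\mathbb R^2_+$ does. If $G$ is smooth, this is Lemma 2.2. Otherwise, the tangent cone at a corner is a limit of $G$ and is affinely equivalent to $\mathbb R^2_+$.

The relation $j\in I$ is a conjunction of two comparisons. So there are $a_j,p_I\in V$ such that $p_I+a_j$ lies in the relative interior of $G$ for $j\in I$, and outside $G$ for $j\notin I$. Condition (i) of Lemma 2.3 holds for any $e\in H\setminus V$.

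Fix $b\in\operatorname{int}K$. If $g$ is in the relative interior of $G$, then

$$g+\delta b=(1-\delta)\frac g{1-\delta}+\delta b\in\operatorname{int}K$$

for small $\delta>0$. If $g\in V\setminus G$, then $g+\delta b\notin K$ for small $\delta$. Thus (ii) holds with $p=p_I+\delta b$.

(Case 2) $\dim G=3$. Stretching in the direction orthogonal to $H$ shows that $G\times\mathbb R_+$ is a limit of $K$. If $G$ is smooth, it realizes whatever $\mathbb R^3_+$ does. Then $G\times\mathbb R_+$ realizes whatever $\mathbb R^4_+$ does, and we are done.

Otherwise, by Lemma 3.2, we may replace $G$ by a limit that is not strictly convex. It has an exposed face $F$ of dimension one or two. Accordingly, $F\times\mathbb R_+$ or $F\times\{0\}$ is a two-dimensional exposed face of $G\times\mathbb R_+$, and Case 1 applies. □

**Lemma 3.4.** *If a region $K\subset\mathbb R^4$ has an exposed point whose normal cone has dimension $s\ge3$, then $K$ is rich.*

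*Proof.* Take $C$ and $L$ from Lemma 3.2. It suffices to show that $L$ is rich. By Lemma 3.3, we may assume that $\partial L$ contains no two-dimensional convex set.

(Case 1) $s=3$. Since $\partial C\times\{0\}\subset\partial L$, the cone $C$ is not polyhedral. By (F2), it has infinitely many regular normal directions, and each of them is an extreme ray of the polar cone $C^\circ$. Choose regular points $c_1,\dots,c_m$ of $C$ whose normals $\nu_j$ satisfy (2). We apply Lemma 2.3 with $a_j=(c_j,0)$, $e=(0,1)$, and $p_I=0$.

If $(c_j,t)\in L$ for some $t\ne0$, then the triangle with vertices $0$, $(c_j,0)$, $(c_j,t)$ lies in $\partial L$. This is excluded, so (i) holds. Also $\operatorname{int}C\times\{0\}\subset\operatorname{int}L$, since otherwise a supporting hyperplane of $L$ would contain all of $C\times\{0\}$. By (F1) applied to $C$, condition (ii) holds with $p=\delta(v_I,0)$.

(Case 2) $s=4$. In suitable coordinates, $L=C=\{(tb,t):b\in B,\ t\ge0\}$ for a convex body $B\subset\mathbb R^3$. By our assumption on $\partial L$, the body $B$ is strictly convex.

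Suppose that $B$ is not smooth. By Lemma 3.2, some affine images of $B$ converge to a region $B'$ with a ray in its boundary. The cones over these images are linear images of $C$, and they converge almost everywhere to the closed cone over $B'$. This cone contains no line, because $B'$ contains none. Its boundary contains a two-dimensional convex set, so it is rich by Lemma 3.3.

Now suppose that $B$ is smooth, so that all nonzero boundary points of $C$ are regular. Then every boundary ray of $C^\circ$ is the normal cone at such a point, and hence is extreme. Let $e\ne0$ have last coordinate zero. The hyperplane $e^\perp$ contains the interior point $(0,-1)$ of $C^\circ$, so $C^\circ\cap e^\perp$ is three-dimensional. On its relative boundary choose $\nu_1,\dots,\nu_m$ satisfying (2), and let $a_j\ne0$ be a point of $C$ with normal $\nu_j$.

The line $a_j+\mathbb Re$ lies in the hyperplane $\nu_j^\perp$, which meets $C$ only in the ray through $a_j$. Thus (i) holds with $p_I=0$, and (ii) holds with $p=\delta v_I$. □

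*Proof of Theorem 3.1.* A region realizes whatever is realized by one of its sections through an interior point. So we may assume that $d=4$. By Lemmas 2.2 and 3.4, we may also assume that the regular normals are nowhere dense, and that $\dim N(a)\le2$ at every exposed point $a$.

*Choice of a base point.* Take an open ball $\Omega\not\ni0$ on which the support function $h$ is finite and which contains no regular normal. Let $\Gamma\subset\Omega$ be the dense $G_\delta$ set from (F3). For $n\in\Gamma$, the cone $N(a(n))$ is a two-dimensional wedge of angle less than $\pi$. By (F2), its two boundary rays avoid $\Omega$. Hence

$$n=\alpha+\beta,$$

where $\alpha$ and $\beta$ are nonzero vectors on these two rays.

If $n_i\to n$ in $\Gamma$, then every limit of normals at the points $a(n_i)$ is a normal at $a(n)$. So the angle of the wedge is upper semicontinuous on $\Gamma$. By Baire's theorem, it is continuous at some $n_0\in\Gamma$. It follows that the boundary rays of $N(a(n))$ converge to those of $N(a(n_0))$ as $n\to n_0$ in $\Gamma$.

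Translate $K$ so that $a(n_0)=0$. Then $h\ge0$, and $h$ vanishes exactly on $N(0)$. On the space of normal vectors choose linear coordinates $(\sigma,\tau,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^2$ in which

$$N(0)=\{(\sigma,\tau,0):\sigma,\tau\ge0\},\qquad n_0=(1,1,0).$$

With the appropriate labeling,

$$\alpha\to(1,0,0)\quad\text{and}\quad\beta\to(0,1,0)\qquad\text{as }n\to n_0\text{ in }\Gamma.\tag{3}$$

*Rescaling the nearby wedges.* The sets $S_\delta=\{\xi:h(1,1,\xi)\le\delta\}$ are compact convex neighborhoods of $0$, and they shrink to $\{0\}$ as $\delta\to0$. Choose invertible linear maps $M_\delta$ such that $M_\delta S_\delta$ contains a unit disk and has diameter at most $4$. Along a suitable sequence $\delta\to0$, all these sets contain a fixed disk. Let $U$ be a countable dense subset of that disk.

For $w\in U$ and small $\delta$, choose $n=n(w,\delta)\in\Gamma$ within distance $\delta/(1+\|M_\delta\|)$ of $(1,1,M_\delta^{-1}w)$, with $h(n)\le2\delta$. Write $n=\alpha+\beta$ as above, with $\alpha=(\sigma_\alpha,\tau_\alpha,\xi_\alpha)$, and similarly for $\beta$. The function $h$ is linear on $N(a(n))$, so $h(\alpha)+h(\beta)=h(n)\le2\delta$. By (3) and the subadditivity of $h$,

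$$h(1,1,\xi_\alpha/2)\le h(\alpha/2)+h(1-\sigma_\alpha/2,\ 1-\tau_\alpha/2,\ 0)=h(\alpha)/2\le\delta.$$

Thus $\xi_\alpha\in2S_\delta$, and likewise $\xi_\beta\in2S_\delta$. After passing to a diagonal subsequence, we have for every $w\in U$

$$M_\delta\xi_\alpha\to A(w),\qquad M_\delta\xi_\beta\to B(w),\qquad A(w)+B(w)=w.\tag{4}$$

*Finding intervals.* We claim that for every $m$ there are $w_1,\dots,w_m\in U$ with the following property. For each interval $I$ there are a linear function $\psi$ on $\mathbb R^2$ and real numbers $\lambda,\mu$ such that

$$\max\{\psi(A(w_j))-\lambda,\ \psi(B(w_j))-\mu\}\tag{5}$$

is negative for $j\in I$ and positive for $j\notin I$.

Suppose that $A(U)$ cannot be covered by finitely many lines. Then it contains arbitrarily large sets with no three points collinear. By the Erdős–Szekeres theorem, it contains the vertices of a convex $m$-gon. These give the claim, with $\mu$ large. The same argument applies to $B(U)$.

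Otherwise $U$ splits into finitely many classes, on each of which $A$ takes its values in one line and $B$ in one line. Some class is dense in a disk. Since $A(w)+B(w)=w$, the two lines of this class are not parallel. Use their directions as coordinate axes, and let $\psi$ be the sum of the coordinates. On this class, $\psi(A(w))$ and $\psi(B(w))$ are the first and second coordinates of $w$, up to additive constants. Choose $w_1,\dots,w_m$ in the class with increasing first coordinates and decreasing second coordinates. Then $\lambda$ and $\mu$ can be set to mark the two ends of $I$. This proves the claim.

*Conclusion.* Put $a_j=a(n(w_j,\delta))$, and let $\alpha_j,\beta_j$ be the corresponding generators of $N(a_j)$. Define $e,v_I\in\mathbb R^4$ by requiring, for all $n=(\sigma,\tau,\xi)$,

$$\langle n,e\rangle=\sigma-\tau,\qquad\langle n,v_I\rangle=\psi(M_\delta\xi)-\lambda\sigma-\mu\tau.$$

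Fix a sufficiently small $\delta$ in our sequence. By (3), we have $\langle\alpha_j,e\rangle>0>\langle\beta_j,e\rangle$. So (F1) gives condition (i) of Lemma 2.3 with $p_I=0$. By (3) and (4), the number $\max\{\langle\alpha_j,v_I\rangle,\langle\beta_j,v_I\rangle\}$ has the same sign as (5). So (F1) gives condition (ii), with $p$ a small positive multiple of $v_I$. □

## 4. Positively Curved Regions in Dimension Three

In this section $K\subset\mathbb R^3$ is a region whose boundary is $C^4$ and has positive Gaussian curvature everywhere. Such a region is strictly convex. Its nonzero outer normal vectors form an open set $\mathcal N$, and each of them belongs to exactly one boundary point. For $e\ne0$ and $n\in\mathcal N\cap e^\perp$, put

$$\kappa_e(n)=|n|\cdot\mathrm{II}(e,e),$$

where $\mathrm{II}$ is the positive definite second fundamental form at that point. Consider the condition

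**(C)** *For every $e\ne0$, the function $\kappa_e$ is concave on every segment in $\mathcal N\cap e^\perp$.*

For the epigraph of a function $f$, this is the weak Ma–Trudinger–Wang condition for the transport cost $f(x-y)$; see [10], [11].

**Theorem 4.1.** *Let $K\subset\mathbb R^3$ be a region with $C^4$ boundary of positive Gaussian curvature.*

(a) *If* (C) *fails, then $K$ is rich and satisfies* (1). *This is always the case when $K$ is bounded.*

(b) *If* (C) *holds, then $g_K(\varepsilon)\le c/\varepsilon$ for $0<\varepsilon<1$, where $c$ is an absolute constant.*

*Proof of* (a). There is a segment $n(s)=n_0+s\eta$ in some $\mathcal N\cap e^\perp$ on which $\kappa(s)=\kappa_e(n(s))$ has a positive second derivative. The vectors $n_0$ and $\eta$ are independent, because $\kappa_e$ is linear along rays. Take $s_1<\dots<s_m$, and let $a_j$ be the boundary point with normal $n(s_j)$. By strict convexity, condition (i) of Lemma 2.3 holds with $p_I=0$.

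Fix $u\in\mathbb R^3$ and let $\rho>0$ be small. By Taylor's formula, $a_j+\rho e+\rho^2u$ lies in $\operatorname{int}K$ if $\kappa(s_j)<-2\langle n(s_j),u\rangle$, and outside $K$ if the opposite strict inequality holds. As $u$ varies, $-2\langle n(s),u\rangle$ runs through all affine functions of $s$. Since $\kappa$ is strictly convex, a secant line selects any prescribed interval. This gives (ii).

If $K$ is bounded, let $n_0$ minimize $\kappa_e$ on the unit circle of $e^\perp$. Then $\kappa_e(n)\ge\kappa_e(n_0)|n|$. So on the tangent line of the circle at $n_0$, the function $\kappa_e$ has a strict minimum at $n_0$, and (C) fails.

*Proof of* (b). By (a), $K$ is unbounded. Let the third coordinate axis point in the direction of a ray in $K$. By strict convexity, no tangent plane is vertical. Thus $K$ is the epigraph of a continuous function $f:\mathbb R^2\to(-\infty,\infty]$, which is $C^4$ with positive definite Hessian wherever it is finite. Its gradient is a diffeomorphism onto an open convex set $W$ [16, Theorem 26.5]. Put

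$$Q_\zeta(n)=D^2f\bigl((\nabla f)^{-1}(n)\bigr)[\zeta,\zeta]\qquad(n\in W,\ \zeta\in\mathbb R^2).$$

This equals $\kappa_e((n,-1))$ for $e=(\zeta,\langle n,\zeta\rangle)$. So (C) says that $Q_\zeta$ is concave in the direction orthogonal to $\zeta$.

For a point $p=(x_p,z_p)$, put $H_p(y)=f(x_p+y)-z_p$. The translates of $K$ are the sets $\{p:H_p(y)\le z\}$, with $y\in\mathbb R^2$ and $z\in\mathbb R$.

*Step 1. If $H_p$ is finite at $y_0$ and $y_1$, then these points are joined by a path on which $H_p$ is finite and on which, for every $q\in\mathbb R^3$, the function $H_q-H_p$ is at least the smaller of its two endpoint values.*

This is Loeper's maximum principle [10], and we follow the method of Kim and McCann [7]. Choose the path $y_t$ so that, with $a=x_p+y_t$, the vector $n=\nabla f(a)$ traverses a segment at constant velocity. We may assume $y_0\neq y_1$. Put

$$x=x_q-x_p,\qquad F(t)=f(a+x)-f(a),\qquad\zeta=\dot a\ne0.$$

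Then $H_q(y_t)-H_p(y_t)$ differs from $F(t)$ by a constant. Where $F$ is finite, put $\xi=\nabla f(a+x)-n$, so that $F'=\langle\xi,\zeta\rangle$.

The vector $D^2f(a)\zeta=\dot n$ is constant. Differentiating it gives

$$\langle\xi,\dot\zeta\rangle=-D^3f(a)[\zeta,\zeta,D^2f(a)^{-1}\xi]=-\partial_\xi Q_\zeta(n).$$

Therefore

$$F''=Q_\zeta(n+\xi)-Q_\zeta(n)-\partial_\xi Q_\zeta(n)=\int_0^1(1-s)\,\partial_\xi^2Q_\zeta(n+s\xi)\,ds.$$

The component of $\xi$ parallel to $\zeta$ is $F'\zeta/|\zeta|^2$. By (C), on every compact interval where $F$ is finite we get $F''\le M|F'|$ for some constant $M$. Where $F'>0$, the function $e^{-Mt}F'$ is thus nonincreasing. Hence on such an interval $F'$ cannot pass from a nonpositive value to a positive one. It would have to do so in any component of the set $\{t:F(t)<\min(F(0),F(1))\}$. So this set is empty.

*Step 2. A finite set $S\subset\mathbb R^3$ has at most $13|S|$ two-element subsets that are cut out by translates of $K$.*

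For $T\subset S$ and $p\in T$, let $V_p$ be the set where $H_p$ is finite and smaller than $H_q$ for all other $q\in T$. By Step 1, $V_p$ is path-connected. Call $p$ and $p'$ *adjacent in $T$* if there is a path from $V_p$ to $V_{p'}$ on which $\min(H_p,H_{p'})<H_q$ for all other $q\in T$.

Choose a base point in each nonempty $V_p$, and extend these paths to the base points within the sets $V_p$. In this drawing, edges with no common endpoint are disjoint. By the Hanani–Tutte theorem the graph is planar, so it has at most $3|T|$ edges.

Let $E$ be the family of pairs in question. For each $\{p,p'\}\in E$, fix a witness $y$ at which $H_p$ and $H_{p'}$ are finite and smaller than all other $H_q$, $q\in S$. After a slight perturbation of the last coordinates of the points, and with suitable naming, we have $H_p(y)<H_{p'}(y)$ at the witness. For all but at most $|S|$ of the pairs, there is another pair $\{p',p''\}\in E$; call its witness $y'$.

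Apply Step 1 to $p'$, $y$, and $y'$. On the resulting path, $H_{p'}<H_q$ for all $q\in S\setminus\{p,p',p''\}$. So $p$ and $p'$ are adjacent in every $T$ that contains them and omits $p''$. For a uniformly random $T\subset S$ this event has probability $1/8$. Hence $(|E|-|S|)/8\le3|S|/2$, as required.

*Step 3. Construction of the net.* This step is a standard combination of the sampling method of Clarkson and Shor [3] with the packing arguments of [15] and [4]. By Step 2, the VC-dimension is at most $27$.

Let $|X|=n$ and $k>0$, and call a range $r\subset X$ *typical* if $k<|r|\le2k$. It suffices to hit all typical ranges with $O(n/k)$ points, since we can then sum over $k=2^i\varepsilon n$, $i\ge0$. We may assume that $k\ge2$.

Join two points if they lie in a common typical range. Given $Y\subset X$, sample its points independently with probability $\pi=1/(2k)$. An edge within $Y$ is cut out of the sample by a translate with probability at least $\pi^2(1-\pi)^{2k}\ge\pi^2/4$. By Step 2, $Y$ spans at most $104k|Y|$ edges. So $X$ can be ordered in such a way that each point has at most $208k$ later neighbors.

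Let $\eta=10^{-5}$, and let $\mathcal F$ be a maximal family of typical ranges whose pairwise intersections have size at most $\eta k$. Call $p\in r$ *early* in $r$ if at least $k/4$ points of $r$ come after it. Each typical range has at least $k/4$ early points. A point that is early in $1000$ members of $\mathcal F$ would have at least

$$250k-\binom{1000}2\eta k>208k$$

later neighbors. Hence $|\mathcal F|\le4000n/k$.

By maximality, every typical range contains more than $\eta k\ge\eta|r|/2$ points of some $r\in\mathcal F$. By the Proposition, each $r\in\mathcal F$ has an $(\eta/2)$-net of bounded size. The union of these nets hits all typical ranges. □

**Example.** For the hyperboloid $f(x)=\sqrt{1+|x|^2}$ we have

$$Q_\zeta(n)=\sqrt{1-|n|^2}\,\bigl(|\zeta|^2-\langle n,\zeta\rangle^2\bigr),$$

so (C) holds. For $f(x)=\varphi(x_1)+\varphi(x_2)$ with $\varphi''>0$ we have

$$Q_\zeta(n)=\zeta_1^2J(n_1)+\zeta_2^2J(n_2),\qquad J=\varphi''\circ(\varphi')^{-1}.$$

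Since $J'\circ\varphi'=(\log\varphi'')'$, condition (C) holds whenever $\varphi''$ is log-concave. It fails for $\varphi=\cosh$, where $J(t)=\sqrt{1+t^2}$.

## 5. ε-Nets for the Translates of a Rounded Octahedron

In this section we show that the statement about bounded regions in Theorem 4.1 needs the curvature assumption.

**Theorem 5.1.** *There is a convex body $K\subset\mathbb R^3$ with $C^\infty$ boundary for which $g_K(\varepsilon)=O(1/\varepsilon)$.*

*Proof.* Consider the probability density that is proportional to $\exp(-1/(1-100t^2))$ for $|t|<1/10$ and vanishes elsewhere. Let $\varphi$ be its convolution with $|t|$. Then $\varphi$ is even, convex, and $C^\infty$, and $\varphi''$ is log-concave. Also $\varphi(t)=|t|$ for $|t|\ge1/10$. Put

$$K=\{x:\varphi(x_1)+\varphi(x_2)+\varphi(x_3)\le1\},\qquad K_0=\{x:x_3\ge\varphi(x_1)+\varphi(x_2)\}.$$

Since $3\varphi(0)<1$, the boundary of $K$ is $C^\infty$.

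Convolving $\varphi$ with a narrow Gaussian changes it uniformly by as little as we wish. It makes $\varphi''$ positive and keeps it log-concave. By the Example, Theorem 4.1(b) applies to the resulting approximations of $K_0$. Given a finite set $X$, each translate of $K_0$ can be lowered slightly so that it cuts out the same subset and has no point of $X$ on its boundary. All these subsets are therefore cut out by translates of one sufficiently close approximation. Hence $g_{K_0}(\varepsilon)\le c/\varepsilon$.

We finish with the grid argument of [8]. Divide space into cubes of side $1/100$. A translate of $K$ meets at most $t$ cubes, where $t$ is an absolute constant. Every point of $\partial K$ has a coordinate of absolute value at least $1/3$, and $\varphi$ is linear within distance $1/100$ of such a value. So within any one cube, a translate of $K$ coincides with a translate of one of six fixed congruent copies of $K_0$.

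Let $|X|=n$. A translate of $K$ with more than $\varepsilon n$ points has more than $\varepsilon n/t$ of them in one cube. In each cube containing $n_i>\varepsilon n/t$ points, take an $(\varepsilon n/(tn_i))$-net for the translates of each of the six copies of $K_0$. Together these nets form an ε-net for the translates of $K$, of size at most

$$\sum_i\frac{6ctn_i}{\varepsilon n}\le\frac{6ct}\varepsilon.\qquad\square$$
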